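\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Jt}{J_{\mathrm{task}}}

\title{Converse Theorems for Runtime Assurance:\\ When Long-Run Violation Budgets Force Robust Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal methods for runtime assurance replace set invariance by long-run budgets on the frequency and cost of constraint violations. We determine how much this relaxation can gain when the dynamics vary arbitrarily within a family. Consider affine dynamics with compact convex state and input constraints, and let $d$ be the diameter of the admissible set. If some controller guarantees an average violation depth $D<d/16$, then another has no violations at all, from a suitable initial state, once the disturbance bound is lowered by slightly more than $2\sqrt{Dd}$. The first controller may be randomized, and the bound depends on neither the dimension nor the system matrices. We prove corresponding bounds for violation frequency and for nonlinear dynamics. Examples match their orders, up to a logarithm in the exponent in one case. For linear systems with injective input matrices and no bounded invariant set, every controller can be forced out of the ball of radius $R$ with frequency $\Omega(1/R)$, so its average violation depth is infinite. Randomization can sometimes still control frequency alone. For scalar systems with nonzero input gain, it can do so exactly when a Chebyshev constant of the uncertainty set is below one.
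\end{abstract}

\section{Introduction}

The classical safety guarantee in control is invariance: the state stays in an admissible set whatever the uncertainty does \cite{blanchini}. Controllers based on Adaptive Conformal Inference (ACI) \cite{gibbs} offer a weaker guarantee, which permits violations and bounds their long-run frequency. Wu, Pan, Ong and Xue \cite{wu} point out that frequency says nothing about severity, and their Cost-Aware ACI also bounds the average violation cost. They propose this pair of budgets for unknown and changing dynamics, where invariance is often out of reach.

Their proof, however, needs the tightened constraint to remain feasible even at the worst-case margin. They justify this by a robust recovery policy, and a controller that always used that policy would never violate the constraint. The motivating question is therefore left open: \emph{can the two budgets be guaranteed for a system that cannot be kept invariant?} There are reasons to expect so. A budgeted controller may ignore rare attacks and every finite transient, and it may randomize.

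We show that small budgets force the existence of an invariant set under slightly smaller disturbances, and we find the exchange rate between budget and disturbance. We also identify an exception, in which randomization controls frequency while the average cost is infinite. The contributions are as follows.

$\bullet$ \textbf{From Budgets to Invariance:} For affine dynamics with compact convex constraints, we convert any controller with a small cost budget into a deterministic controller with no violations. The loss in disturbance tolerance is the square root of the budget, with a dimension-free constant. The loss in worst-case convex task cost is also bounded (Theorem~\ref{thm:convert}).

$\bullet$ \textbf{Sharp Violation Floors:} Suppose invariance is impossible and the disturbance bound is then raised by $\delta$. Table~\ref{tab:rates} gives the budgets that no controller can improve on (Theorems~\ref{thm:affine} and~\ref{thm:nonlinear}).

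$\bullet$ \textbf{Separation of Frequency and Cost:} For linear systems with injective input matrices, a finite average of $\rho(\|x\|)$ forces a bounded invariant set whenever $\rho$ is nondecreasing and $\int_1^\infty\rho(r)r^{-2}dr=\infty$. This integral test is exact (Theorem~\ref{thm:tail}, Proposition~\ref{prop:tail}). For scalar systems we determine when frequency alone can be controlled, including the boundary case (Theorem~\ref{thm:scalar}).

\begin{table}[h]
\centering
\caption{Order of the smallest achievable budgets over systems for which invariance fails by a margin $\delta$. The diameter of the admissible set and the one-step overshoot are of order one. In the affine row, randomization does not lower the cost. The last entry is sharp up to a factor $\log(1/\delta)$ in the exponent.}
\label{tab:rates}
\begin{tabular}{lccc}
\toprule
 & \multicolumn{2}{c}{Deterministic controllers} & Randomized controllers\\
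Dynamics & Frequency & Cost & Frequency\\
\midrule
Affine, any dimension & $\delta$ & $\delta^2$ & $\delta^2$\\
Lipschitz, dimension $n$ & $\delta^n$ & $\delta^{n+1}$ & $\exp(-\delta^{-n})$\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Related Work:} ACI has been used in motion planning \cite{dixit}, general decision making \cite{lekeufack} and learned safety filters \cite{huriot}. The guarantees in \cite{dixit,lekeufack,wu} assume recursive feasibility or a sufficiently conservative fallback. Ho et al.\ \cite{ho} obtain finitely many violations from a robust controller for each candidate model. These are sufficient conditions, and we know of no earlier quantitative converse. Limits of feedback are known for a fixed unknown Lipschitz map \cite{xie,liu}, where the goal is boundedness and the map can be learned.

The backward iteration for invariant sets goes back to Bertsekas \cite{bertsekas}. Rungger and Tabuada \cite{rungger} show for linear systems that it terminates when the disturbance is inflated, and our nonlinear bound counts the steps of such an iteration. Minkowski sums of finite-horizon sets give invariant sets for a known linear plant \cite{rakovic}. Averaging staggered finite-horizon controllers is an idea from online optimization \cite{lin}. We combine it with a fictitious disturbance to obtain exact invariance from a horizon that is independent of the plant.

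The seminorm used in Lemma~\ref{lem:dual} is a controlled version of Barabanov's construction \cite{barabanov}. Power-law tails of random linear recursions are classical \cite{kesten}. Ranade and Sahai \cite{ranade} separate logarithmic, moment and worst-case stabilizability for scalar plants with independent random gains. Altschuler and Parrilo \cite{altschuler} accelerate gradient descent by random step sizes chosen through logarithmic potential theory, and Theorem~\ref{thm:scalar}(ii) uses the same mechanism.

\textbf{Notations:} We fix any norm $\|\cdot\|$ on $\R^n$, with dual norm $\|\cdot\|_*$. The closed ball is $\Ball(x,r)$, and $\Ball_r=\Ball(0,r)$. The indicator function is $\I$, and $t_+=\max(t,0)$. By \emph{the strong law} we mean that averages of martingale differences with uniformly bounded second moments tend to zero almost surely.

\section{Preliminaries}

\subsection{Problem Formulation}

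\textbf{System Dynamics.} The state $x_k\in\R^n$ and the input $u_k\in\U\subseteq\R^m$ satisfy
\[
x_{k+1}=f_k(x_k,u_k).
\]
For a nonempty family $\F$ of Borel maps and $\delta>0$, put
\[
\F_\delta=\{f+w:\ f\in\F,\ w\in\Ball_\delta\}.
\]
If $\F$ describes a plant with additive disturbances bounded by $\bar w$, then $\F_\delta$ describes the same plant with the bound $\bar w+\delta$. An \emph{environment} in a family is any sequence $(f_k)$ of its members, fixed before the run.

\textbf{Online Control Protocol.} A controller chooses $u_k$ as a Borel function of $x_0,\dots,x_k$ and a random seed. It may know $\F$ and $\delta$. It is \emph{deterministic} if it ignores the seed. A \emph{random environment} is drawn independently of the seed. It \emph{forces} a property if the property holds almost surely for every controller and initial state. By Fubini's theorem, each controller then has a fixed environment in which the property holds almost surely.

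\textbf{Constraint and Cost Formulation.} Throughout, the admissible set $\Ss$ is compact and convex, with diameter $d>0$. The violation cost is the depth $c(x)=\operatorname{dist}(x,\Ss)$. In the benchmarks of \cite{wu}, $\Ss=\{h\ge0\}$ with $h$ concave and $\max h>0$, and the cost is proportional to $(-h)_+$. Concavity gives $(-h)_+\ge(\max h)\,c/d$, so our lower bounds apply to that cost too.

\textbf{Control Objectives.} For a convex task cost $\ell:\R^n\times\R^m\to[0,\infty)$, let
\[
V=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\I(x_k\notin\Ss),\qquad
J=\limsup_{T\to\infty}\frac1T\sum_{k=1}^Tc(x_k),\qquad
\Jt=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\ell(x_k,u_k).
\]
We write $\underline V$ and $\underline J$ for the lower limits. A nonempty set $\Omega$ is \emph{invariant} for a family if every $x\in\Omega$ has an input $u\in\U$ such that $f(x,u)\in\Omega$ for all members $f$. It is \emph{safe} if $\Omega\subseteq\Ss$. On a safe invariant set, a memoryless controller avoids violations forever.

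\subsection{Adaptive Conformal Inference}

The controller of \cite{wu} predicts the next value of $h$ and requires the prediction to exceed a margin. The margin is a quantile of past prediction errors. Its level is adjusted after each step, by an amount that grows with the cost of a violation. With parameters $\alpha$ and $\beta$, this gives $V\le\alpha$ and an average normalized cost of at most $\alpha/\beta$. When the budget is exhausted, the margin becomes the largest possible prediction error, and the constraint is assumed to remain feasible. Our results do not depend on the update rule, so they also apply to any method designed to avoid this assumption.

\section{Staggered Averaging Control}

This section describes the controller that replaces a budgeted one. It applies when the maps in $\F$ are affine and $\U$ is convex.

\subsection{Finite-Horizon Plans}

A \emph{plan} of length $N\ge2$ and margin $\eta>0$ consists of a point $x^\circ$ and a deterministic causal rule for choosing $u_1,\dots,u_{N-1}\in\U$. It must keep $x_1,\dots,x_N$ in $\Ss$ on every trajectory with
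\[
x_1\in\Ball(x^\circ,\eta),\qquad x_{j+1}\in\Ball(f_j(x_j,u_j),\eta),\qquad f_j\in\F .
\]
Its \emph{price} is the supremum of $\sum_{j=1}^{N-1}\ell(x_j,u_j)$ over these trajectories.

\subsection{Control Synthesis}

A plan cannot simply be repeated, because it may end far from $x^\circ$. Algorithm~\ref{alg} runs $N-1$ virtual copies of it, one of each age, and keeps the true state equal to their average. At each step it retires the oldest copy and starts a new one. The resulting discrepancy is divided among the copies, which treat it as a disturbance. Its size is at most $d/(N-1)$, however unstable the plant is.

\begin{algorithm}[h]
\caption{Staggered Averaging Control}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE The family $\F$ and a plan of length $N$ with starting point $x^\circ$;
\STATE Take a trajectory $z_1,\dots,z_{N-1}$ of the plan, and give copy $j$ the history $z_1,\dots,z_j$;
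\STATE Start the system at $x_0=\frac1{N-1}\sum_jz_j$;
\FOR{$k=0,1,\dots$}
\STATE \textbf{Control:} obtain the input $v_j$ of each copy $j$, and apply $u_k=\frac1{N-1}\sum_jv_j$;
\STATE \textbf{Observation:} choose any $f\in\F$ with $f(x_k,u_k)=x_{k+1}$, and set $y_j=f(z_j,v_j)$;
\STATE \textbf{Correction:} $w=(y_{N-1}-x^\circ)/(N-1)$;
\STATE \textbf{Update:} retire copy $N-1$; each other copy $j$ becomes copy $j+1$ with state $z_{j+1}=y_j+w$;
\STATE \hspace{1.35cm} start a new copy $1$ at $z_1=x^\circ+w$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

We first treat affine dynamics, then nonlinear dynamics, and finally linear systems that have no bounded invariant set of any size. The proofs are in Appendix~\ref{app}.

\begin{assumption}[Affine Dynamics]\label{as:affine}
$\F$ is a compact family of affine maps $(x,u)\mapsto Ax+Bu+b$, the set $\U$ is nonempty, compact and convex, and $0<\delta\le d/2$.
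\end{assumption}

The first lemma says that surviving for about $d/\eta$ steps with margin $\eta$ is enough to survive forever without it.

\begin{lemma}[Plans Give Invariance]\label{lem:stagger}
Under Assumption~\ref{as:affine}, suppose a plan has length $N$, margin $\eta\ge d/(N+1)$ and price $\Lambda$. In every environment in $\F$, Algorithm~\ref{alg} has no violations and satisfies $\Jt\le\Lambda/(N-1)$. In particular, $\F$ has a safe invariant set.
\end{lemma}

To extract a plan from a long-run guarantee, we reduce to a finite game. For the next two lemmas, put
\[
N=\lfloor2d/\delta\rfloor,\qquad \eta=\frac d{N+1},\qquad \gamma=\frac\delta2-\eta>0 .
\]
Let $\F'\subseteq\F$ be a finite $\gamma/2$-net for the uniform distance on $(\Ss+\Ball_{\delta/2})\times\U$. Let $W\subseteq\Ball_\delta$ be a finite $\gamma/2$-net, and let $\Sigma=\F'+W\subseteq\F_\delta$. A \emph{block strategy} is an initial state in $\R^n$ together with a map from words over $\Sigma$ of length less than $N$ to $\U$. With it, each word in $\Sigma^N$ generates a trajectory $x_0,u_0,\dots,x_N$. A \emph{mixture} is a finitely supported distribution on block strategies. We measure the one-step overshoot by
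\[
\Delta=2\delta+\max\{c(f(x,u)):f\in\F,\ x\in\Ss,\ u\in\U\}.
\]

\begin{lemma}[Block Alternative]\label{lem:block}
Let $\phi\ge0$ be a Borel function of a block trajectory, and let $t>0$. Either some mixture has $\E\phi<t$ on every word, or some random environment in $\Sigma$ forces the lower limit of the average of $\phi$ over consecutive blocks to be at least $t$.
\end{lemma}

\begin{lemma}[Mixtures Give Plans]\label{lem:mean}
Under Assumption~\ref{as:affine}, a plan of length $N$ and margin $\eta$ exists if some mixture satisfies one of the following:
\begin{enumerate}
\item[(a)] $\E\sum_{j=1}^Nc(x_j)\le\delta/2$ on every word;
\item[(b)] $\Pr(x_j\notin\Ss\text{ for some }1\le j\le N)\le\delta/(2\Delta)$ on every word.
\end{enumerate}
In case (a), the price is at most the maximum over words of $\E\sum_{j=1}^{N-1}\ell(x_j,u_j)$.
\end{lemma}

These lemmas give the main result. Half of the margin $\delta$ pays for staggering over $N\approx2d/\delta$ steps. The other half absorbs the violation depth $ND$ that a budget $D$ allows in one block.

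\begin{theorem}[From a Cost Budget to No Violations]\label{thm:convert}
Under Assumption~\ref{as:affine}, let $0\le D<\delta^2/(4d)$ and $\Lambda>0$. Suppose some controller, from some initial state, achieves $J\le D$ and $\Jt\le\Lambda$ with positive probability in each environment in $\F_\delta$. Then $\F$ has a safe invariant set. Moreover, there is a plan for which Algorithm~\ref{alg}, in every environment in $\F$, has no violations and satisfies
\[
\Jt\le\frac{1+\delta/d}{1-4dD/\delta^2}\,\Lambda .
\]
\end{theorem}

The hypothesis requires no convergence rate and no uniformity over environments. Taking $\ell=0$ and $\delta$ slightly above $2\sqrt{Dd}$ gives the statement in the abstract. For small $D$, taking $\delta=(Dd^2)^{1/3}$ also preserves the worst-case task cost up to a factor $1+O((D/d)^{1/3})$. Read in the other direction, the lemmas give lower bounds.

\begin{theorem}[Violation Floors for Affine Dynamics]\label{thm:affine}
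Under Assumption~\ref{as:affine}, suppose $\F$ has no safe invariant set.
\begin{enumerate}
\item[(a)] Every deterministic controller, from every initial state, has an environment in $\F_\delta$ with $\underline V\ge\delta/d$.
\item[(b)] Some random environment in $\F_\delta$ forces $\underline J\ge\delta^2/(4d)$.
\item[(c)] Some random environment in $\F_\delta$ forces $\underline V\ge\delta^2/(4d\Delta)$.
\end{enumerate}
\end{theorem}

By (a), a deterministic controller with frequency budget $\alpha<1/2$ tolerates at most $\alpha d$ more disturbance than the best invariant set does. A converse also holds for nonlinear dynamics, but it depends on the dimension.

\begin{theorem}[Violation Floors for Nonlinear Dynamics]\label{thm:nonlinear}
Let $\F$ be any family with no safe invariant set. Let $P\le(1+4d/\delta)^n$ be the largest number of points of $\Ss$ with pairwise distances greater than $\delta/2$.
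\begin{enumerate}
\item[(a)] Every deterministic controller, from every initial state, has an environment in $\F_\delta$ with $\underline V\ge1/(P+1)$ and $\underline J\ge\delta/(2P+2)$.
\item[(b)] Suppose $\U$ is bounded, every $f\in\F$ is $L$-Lipschitz on $\Ss\times\U$, and $\delta\le1/2$. Then some random environment in $\F_\delta$ forces $\underline V\ge\exp(-C\delta^{-n}\log(1/\delta))$, where $C$ depends only on $\Ss$, $\U$, $L$ and the norms.
\end{enumerate}
\end{theorem}

In each of these settings, a method that meets every frequency budget $\alpha>0$ on $\F_\delta$ can exist only if $\F$ has a safe invariant set.

We now let the admissible set grow and remove the input constraint. Write $V(R)$ and $\underline V(R)$ for the violation frequencies when $\Ss=\Ball_R$.

\begin{assumption}[Linear Dynamics]\label{as:linear}
$\U=\R^m$, $\delta>0$, and $\F$ consists of the maps $Ax+Bu$ with $(A,B)$ in a compact set $\K$. Every such $B$ is injective.
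\end{assumption}

For a single plant, the obstruction to stabilization is an unstable mode that the input cannot affect. The next lemma finds such a mode in the martingale sense.

\begin{lemma}[Uncontrollable Martingale Mode]\label{lem:dual}
Under Assumption~\ref{as:linear}, suppose $\F_\delta$ has no bounded invariant set. Then there is a nonempty compact set $\mathcal P\subset\R^n\setminus\{0\}$ such that each $p\in\mathcal P$ admits a finitely supported random triple $(A,B,p')\in\K\times\mathcal P$ with
\[
\E[A^\top p']=p,\qquad \E[B^\top p']=0 .
\]
\end{lemma}

\begin{theorem}[Infinite Cost without Invariance]\label{thm:tail}
Under Assumption~\ref{as:linear}, suppose $\F_\delta$ has no bounded invariant set.
\begin{enumerate}
\item[(a)] Every deterministic controller, from every initial state, has an environment in $\F_\delta$ with $\|x_k\|\to\infty$.
\item[(b)] There are $\beta>0$ and a random environment in $\F_\delta$ that forces $\underline V(R)\ge\beta\delta/R$ for all $R\ge\delta$.
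\item[(c)] The same environment forces $\frac1T\sum_{k=1}^T\rho(\|x_k\|)\to\infty$ for every nondecreasing $\rho\ge0$ with $\int_1^\infty\rho(r)r^{-2}dr=\infty$. In particular, $\underline J=\infty$ for every admissible set.
\end{enumerate}
\end{theorem}

For these systems, any finite cost budget therefore implies a bounded invariant set. So does any frequency budget below one that is met deterministically. What remains is a randomized controller with a frequency budget alone, and we settle this case for scalar systems. For $n=m=1$, define
\[
\tau_N=\inf_{\kappa_1,\dots,\kappa_N\in\R}\ \max_{(a,b)\in\K}\ \prod_{i=1}^N|a+b\kappa_i|^{1/N},\qquad \tau=\inf_{N\ge1}\tau_N .
\]
When $b$ is constant, the Chebyshev constant $\tau$ is the logarithmic capacity of the set of values of $a$ \cite[Section 5.5]{ransford}.

\begin{theorem}[Exact Criterion for Scalar Systems]\label{thm:scalar}
Let Assumption~\ref{as:linear} hold with $n=m=1$.
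\begin{enumerate}
\item[(i)] $\F_\delta$ has a bounded invariant set if and only if $\tau_1<1$.
\item[(ii)] If $\tau<1$, there are $C,s>0$ and a linear feedback with independent random gains such that, in every environment in $\F_\delta$, almost surely $V(R)\le C(\delta/R)^s$ for all $R>0$.
\item[(iii)] If $\tau\ge1$, some random environment in $\F_\delta$ forces $\underline V(R)=1$ for all $R>0$.
\end{enumerate}
\end{theorem}

For example, let $x_{k+1}=a_kx_k+u_k+w_k$ with $|a_k|\le L$, so that $\tau_1=L$ and $\tau=L/2$. For $L<1$, invariance is possible. For $1\le L<2$, every positive frequency budget can be met on a large enough admissible set, but only by randomization, and no finite cost budget can be met. For $L\ge2$, no frequency budget below one can be met. The middle range confirms the concern of \cite{wu} in a strong form: a frequency guarantee can conceal an infinite cost that no controller can avoid.

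\section{Examples}

Three systems show that the bounds are sharp. The first two use the maximum norm and an integer parameter $q\ge1$.

\textbf{Affine Dynamics:} Let $\delta=1/(6q)$, $x=(z,y)\in\R^2$ and $\Ss=[-2,2]\times[-2,5\delta]$. Let $\U$ be the probability simplex in $\R^q$. The family consists of an idle map and $q$ test maps,
\[
f^{(0)}(x,u)=\big((1-\delta)z,\ 0\big),\qquad f^{(i)}(x,u)=\big(1,\ u^{(i)}-4\delta z\big)\quad(1\le i\le q),
\]
where $u^{(i)}$ is the $i$th coordinate of $u$. Here $d=4$ and $\Delta=1+5\delta$.

\begin{proposition}[Sharpness for Affine Dynamics]\label{prop:affine}
This family has no safe invariant set. From $x_0=(1,0)$, in every environment in $\F_\delta$, a constant input achieves $V\le6\delta$ and $J\le36\delta^2$, and a randomized controller achieves $V\le36\delta^2$ almost surely.
\end{proposition}

Thus the threshold for $D$ in Theorem~\ref{thm:convert} and all three bounds in Theorem~\ref{thm:affine} are optimal up to absolute constants. The randomized example uses a number of inputs that grows as $\delta$ decreases.

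\textbf{Nonlinear Dynamics:} A Lipschitz system can be made to visit every cell of a grid between two violations.

\begin{proposition}[Sharpness for Nonlinear Dynamics]\label{prop:nonlinear}
Let $\delta=1/(4q)$, $\Ss=[0,1]^n$ and $\U=[-1,1]$. There is a family of $20$-Lipschitz maps with no safe invariant set and the following property. From a suitable initial state, in every environment in $\F_\delta$, a constant input achieves $V\le(4\delta)^n$ and $J\le3\delta(4\delta)^n$, and a randomized controller achieves $V\le2^{-(4\delta)^{-n}}$ almost surely.
\end{proposition}

\textbf{Unknown Sign:} Let $x_{k+1}=a_kx_k+u_k+w_k$ with $a_k\in\{-1,1\}$, $|w_k|\le\delta$ and $x_0=0$. Since $\tau_1=1$, there is no bounded invariant set.

\begin{proposition}[Sharpness of the Integral Test]\label{prop:tail}
Let $u_k=\pm x_k$ with independent fair signs. In every environment, almost surely, $V(R)\le2\delta/R$ for all $R>0$. If $\rho\ge0$ is nondecreasing and $\int_1^\infty\rho(r)r^{-2}dr<\infty$, the averages of $\rho(\|x_k\|)$ are almost surely bounded.
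\end{proposition}

\section{Conclusion and Limitations}

When the dynamics may vary arbitrarily, small long-run budgets imply a safe invariant set under slightly smaller disturbances. For affine systems the loss is independent of the dimension, and worst-case task performance is nearly preserved. These are statements about guarantees over a whole family. They leave intact the ability of ACI to be less conservative than robust control in benign environments.

Several limitations remain. The invariant set need not contain the original initial state, and the plan behind it may be exponentially large. Environments with a bounded rate of change are not covered. Theorem~\ref{thm:nonlinear}(b) leaves a logarithmic gap in the exponent. The exact criterion for frequency alone is proved only for scalar systems.

\appendix
\section{Proof}\label{app}

\subsection{Proof of Lemma~\ref{lem:stagger}}

We show by induction that each copy follows a trajectory of the plan and that $x_k$ is the average of the $z_j$. Both hold initially. Since $f$ is affine, $x_{k+1}$ is the average of the $y_j$. The definition of a plan gives
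\[
\Ball(x^\circ,\eta)\subseteq\Ss,\qquad \Ball(y_{N-1},\eta)\subseteq\Ss .
\]
Hence $\|y_{N-1}-x^\circ\|\le d-2\eta\le(N-1)\eta$, so $\|w\|\le\eta$ and every updated copy still follows a trajectory of the plan. The new virtual states have sum
\[
x^\circ+\sum_{j\le N-2}y_j+(N-1)w=\sum_{j\le N-1}y_j ,
\]
which completes the induction.

By convexity, $x_k\in\Ss$, $u_k\in\U$ and $\ell(x_k,u_k)\le\frac1{N-1}\sum_j\ell(z_j,v_j)$. At most $T+N$ copies are used up to time $T$, and each has total task cost at most $\Lambda$. Thus $\Jt\le\Lambda/(N-1)$. The set of all states that the algorithm can reach is safe and invariant. \qed

\subsection{Proof of Lemma~\ref{lem:block}}

Each block strategy has a vector of values of $\phi$, indexed by $\Sigma^N$. If the first alternative fails, the convex hull of these vectors is disjoint from the open convex set $\{z:z_\sigma<t\text{ for all }\sigma\}$. A separating functional must have nonnegative coefficients. After normalization it is a distribution $\nu$ on words such that $\E_\nu\phi\ge t$ for every block strategy.

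Let $M=t/\min\{\nu_\sigma:\nu_\sigma>0\}$. Then also $\E_\nu\min(\phi,M)\ge t$, because either the truncation has no effect on the support of $\nu$, or a single word contributes at least $t$.

Draw the words of consecutive blocks independently from $\nu$. Given its seed and the earlier words, any controller acts in the next block as a block strategy. The strong law applied to $\min(\phi,M)$ gives the second alternative. \qed

\subsection{Proof of Lemma~\ref{lem:mean}}

Fix $f^\circ\in\F'$ and consider only words whose first letter is $f^\circ+w$ with $w\in W$. All expectations are over the mixture. Let $\bar u(\sigma)$ be the mean input after the word $\sigma$, and put $y=f^\circ(x_0,u_0)$.

\textbf{Mean states.} We define a point $x^\circ$ and points $m(\sigma)\in\Ss+\Ball_{\delta/2}$ with the following property.
\begin{itemize}
\item[$(*)$] For $1\le|\sigma|<N$ and $g\in\Sigma$, the point $g(m(\sigma),\bar u(\sigma))$ is within $\delta/2$ of both $m(\sigma g)$ and $\Ss$. For $w\in W$, the point $x^\circ+w$ is within $\delta/2$ of both $m(f^\circ+w)$ and $\Ss$.
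\end{itemize}
In case (a), let $x^\circ=\E y$ and let $m(\sigma)$ be the mean state after $\sigma$. The maps are affine, so $g(m(\sigma),\bar u(\sigma))=m(\sigma g)$ and $x^\circ+w=m(f^\circ+w)$. Jensen's inequality gives $c(m(\sigma))\le\delta/2$. This proves $(*)$.

In case (b), let $\Pi$ select a nearest point of $\Ss$. Put $\tilde y=y$ if $c(y)\le\delta$, and $\tilde y=\Pi y$ otherwise. Along the word $(f^\circ+w,g_1,g_2,\dots)$, keep the inputs of the block strategy and define
\[
\tilde x_1=\Pi(\tilde y+w),\qquad \tilde x_{j+1}=\Pi\big(g_j(\tilde x_j,u_j)\big).
\]
Each of these projections moves its argument by at most $\Delta$. If the true states $x_1,\dots,x_N$ lie in $\Ss$, then $\tilde y=y$ and none of them moves its argument. The mean displacement at each step is therefore at most $\delta/2$. So $(*)$ holds with $x^\circ=\E\tilde y$ and $m(\sigma)=\E\tilde x_{|\sigma|}\in\Ss$.

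\textbf{Cancellation.} For a compact convex set $C$, comparing support functions shows that
\[
\Ball(z,\delta)\subseteq C+\Ball_{\delta-\eta}\quad\Longrightarrow\quad \Ball(z,\eta)\subseteq C .
\]
Let $H(\sigma)$ be the convex hull of the points $m(\sigma g)$, and let $f\in\F$. Every point of $\Ball(f(m(\sigma),\bar u(\sigma)),\delta)$ is within $\gamma$ of $g(m(\sigma),\bar u(\sigma))$ for some $g\in\Sigma$. Since $\gamma+\delta/2=\delta-\eta$, property $(*)$ lets us apply the implication with $C=H(\sigma)$ and with $C=\Ss$. Hence
\begin{equation}\label{eq:children}
\Ball\big(f(m(\sigma),\bar u(\sigma)),\eta\big)\subseteq H(\sigma)\cap\Ss .
\end{equation}
In the same way, $\Ball(x^\circ,\eta)$ lies in $\Ss$ and in the convex hull of the points $m(f^\circ+w)$.

\textbf{The plan.} At step $j$, the plan holds a distribution $p$ on words of length $j$ with $x_j=\sum_\sigma p_\sigma m(\sigma)$. The last inclusion provides one for $j=1$. It applies $u_j=\sum_\sigma p_\sigma\bar u(\sigma)$. On seeing $x_{j+1}$, it chooses $f\in\F$ and $w\in\Ball_\eta$ with $x_{j+1}=f(x_j,u_j)+w$. Then
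\[
x_{j+1}=\sum_\sigma p_\sigma\big[f(m(\sigma),\bar u(\sigma))+w\big].
\]
By \eqref{eq:children}, each bracket lies in $\Ss$, so $x_{j+1}\in\Ss$. Each bracket also lies in $H(\sigma)$, so the weight $p_\sigma$ can be split among the words $\sigma g$ to represent $x_{j+1}$.

The successive distributions are the prefix marginals of the final one. By convexity, the total task cost is at most the average, under the final distribution, of $\sum_{j=1}^{N-1}\ell(m(\sigma_{\le j}),\bar u(\sigma_{\le j}))$, where $\sigma_{\le j}$ is the prefix of length $j$. In case (a), Jensen's inequality bounds this sum by the expected task cost of the mixture on $\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:convert}}

Let $N=\lfloor2d/\delta\rfloor$ and $D_0=\delta^2/(4d)$, so that $ND_0\le\delta/2$. Since $N-1>2d/\delta-2\ge d/\delta$, we can choose $\Lambda'>\Lambda$ with $N\Lambda'/(N-1)\le(1+\delta/d)\Lambda$. Put $\lambda=\Lambda'/(D_0-D)$, and apply Lemma~\ref{lem:block} with
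\[
\phi=\sum_{j=1}^{N-1}\ell(x_j,u_j)+\lambda\sum_{j=1}^Nc(x_j),\qquad t=N(\Lambda'+\lambda D)=N\lambda D_0 .
\]
In any random environment in $\Sigma$, Fubini's theorem shows that the given controller meets both budgets with positive probability. On that event, the upper limit of its block averages is at most $N(\Lambda+\lambda D)<t$. The second alternative is therefore impossible, and some mixture has $\E\phi<t$ on every word.

Both parts of $\phi$ are nonnegative. On every word, the mixture thus has expected violation cost below $ND_0\le\delta/2$ and expected task cost below $t=N\Lambda'/(1-D/D_0)$. Lemma~\ref{lem:mean}(a) gives a plan of price at most $t$, and Lemma~\ref{lem:stagger} finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:affine}}

(a) Let $N=\lfloor d/\delta\rfloor\ge2$. Suppose that after some history, ending in state $x$ and input $u$, the controller keeps the next $N$ states in $\Ss$ for every continuation in $\F_\delta$. With $x^\circ=f(x,u)$ for any $f\in\F$, it then defines a plan of margin $\delta>d/(N+1)$. This contradicts Lemma~\ref{lem:stagger}. So every history has a continuation of length $N$ containing a violation. Concatenating such continuations gives $\underline V\ge1/N\ge\delta/d$.

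(b), (c) Let $N=\lfloor2d/\delta\rfloor$. By Lemmas~\ref{lem:stagger} and~\ref{lem:mean}, no mixture satisfies either condition of Lemma~\ref{lem:mean}. For (b), apply Lemma~\ref{lem:block} to the violation cost of a block, with $t=\delta/2$. For (c), apply it to the indicator that the block contains a violation, with $t=\delta/(2\Delta)$. Dividing by $N\le2d/\delta$ gives the bounds. \qed

\subsection{Proof of Theorem~\ref{thm:nonlinear}}

Define decreasing sequences of sets by $C_0=\Ss$ and
\[
I_j=\{y:\Ball(y,\delta/2)\subseteq C_j\},\qquad
C_{j+1}=\{x\in\Ss:\ \exists u\in\U\ \ \forall f\in\F,\ f(x,u)\in I_j\}.
\]
If $\emptyset\ne I_j\subseteq C_{j+1}$, then $I_j$ is a safe invariant set. So if $I_P$ were nonempty, we could choose $y_j\in I_j\setminus C_{j+1}$ for $j=0,\dots,P$. For $i>j$, the ball $\Ball(y_i,\delta/2)$ lies in $C_{j+1}$ and misses $y_j$. This contradicts the definition of $P$. Hence $I_P=\emptyset$, and we have two facts.
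\begin{enumerate}
\item Every point of $\R^n$ is within $\delta/2$ of a point outside $C_P$.
\item If $x\in\Ss\setminus C_{j+1}$ and $u\in\U$, then some $f(x,u)$ with $f\in\F$ is within $\delta/2$ of a point outside $C_j$.
\end{enumerate}
Also, a point outside $\Ss$ can be moved by any distance $r$ to a point of depth greater than $r$. To see this, separate it strictly from $\Ss$ by a functional of dual norm one, and move along a unit vector at which that norm is attained.

(a) From any history, the two facts drive the state out of $\Ss$ within $P+1$ steps, using perturbations of norm at most $\delta/2$. At the exit step, the remaining $\delta/2$ makes the depth at least $\delta/2$. Repeat this forever.

(b) Use the sum metric on $\Ss\times\U$, assume $L\ge1$, and put $r=\delta/(8L)$. Let
\[
E_j=(\R^n\setminus\Ss)\cup\big((\Ss\setminus C_j)+\Ball_r\big),
\]
so that $E_0=\R^n\setminus\Ss$. Every $y\notin C_j$ is within $r$ of a point $y'$ with $\Ball(y',r)\subseteq E_j$: take $y'=y$ if $y\in\Ss$, and otherwise move $y$ away from $\Ss$ by $r$.

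Cover $\Ss\times\U$ by $O(\delta^{-n-m})$ cells of diameter at most $r$. Suppose $j<P$ and a cell contains a pair $(x,u)$ with $x\in E_{j+1}$. Choose $x'\in\Ss\setminus C_{j+1}$ within $r$ of $x$, and apply the second fact to $(x',u)$. This gives a map $f$ and a ball $\Ball(y',r)\subseteq E_j$ such that, throughout the cell,
\[
\|f-y'\|\le2Lr+\delta/2+r\le\delta-r .
\]
Collect one such map for each such cell and index $j$, together with one arbitrary member of $\F$. This gives $K=O(\delta^{-2n-m})$ maps.

At each step, independently, let the environment choose one of these maps uniformly and add a uniform point of $\Ball_\delta$. Whatever the input, a state in $\Ss\cap E_{j+1}$ moves into $E_j$ with probability at least $\pi=(8L)^{-n}/K$. By the first fact, any state moves into $E_P$ with probability at least $\pi$. Each block of $P+1$ steps therefore contains a violation with conditional probability at least $\pi^{P+1}$. The strong law gives $\underline V\ge\pi^{P+1}/(P+1)$, which has the stated form. \qed

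\subsection{Proof of Lemma~\ref{lem:dual}}

For a seminorm $v$, define the seminorm
\[
(\mathcal Tv)(x)=\inf_{u}\max_{(A,B)\in\K}v(Ax+Bu).
\]
The operator $\mathcal T$ is monotone and positively homogeneous. Let $\mathcal V$ be the set of seminorms with $\sum_iv(e_i)=1$, where the $e_i$ are the coordinate vectors. Its members satisfy $v\le\|\cdot\|_1$, so it is convex and compact under uniform convergence on bounded sets.

Let $L$ bound all $\|Ae_i\|_1$. For $\varepsilon>0$, put $\varepsilon'=\varepsilon/(n(L+\varepsilon))$ and $\mathcal V_\varepsilon=\{v\in\mathcal V:v\ge\varepsilon'\|\cdot\|_1\}$. This set is compact and convex, and it contains $\|\cdot\|_1/n$. Map $v$ to $\mathcal Tv+\varepsilon\|\cdot\|_1$, normalized to lie in $\mathcal V$. The normalizing sum lies in $[n\varepsilon,n(L+\varepsilon)]$, so the image lies in $\mathcal V_\varepsilon$. The map is continuous there, because nearby members of $\mathcal V_\varepsilon$ have ratio uniformly close to one and $\mathcal T$ preserves bounds on this ratio. Schauder's fixed point theorem gives a norm $v_\varepsilon\in\mathcal V$ and $\lambda_\varepsilon>0$ with
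\[
\lambda_\varepsilon v_\varepsilon=\mathcal Tv_\varepsilon+\varepsilon\|\cdot\|_1 .
\]

If $\lambda_\varepsilon<1$, every $x$ has an input with $\max_\K v_\varepsilon(Ax+Bu)\le\lambda_\varepsilon v_\varepsilon(x)$. A large ball of $v_\varepsilon$ is then invariant for $\F_\delta$, which is excluded. So $\lambda_\varepsilon\ge1$ for all $\varepsilon$. A subsequential limit as $\varepsilon\to0$ is a nonzero seminorm $v$ with
\begin{equation}\label{eq:semi}
\max_{(A,B)\in\K}v(Ax+Bu)\ge v(x)\qquad\text{for all }x,u .
\end{equation}

The seminorm $v$ is a norm on $\R^n/\ker v$. Let $\mathcal P\subset(\ker v)^\perp$ be the unit sphere of its dual norm. This set is compact, it omits $0$, and $v(x)=\max_{p\in\mathcal P}p^\top x$. The left side of \eqref{eq:semi} is the support function of the compact convex set
\[
Q=\operatorname{conv}\{(A^\top p',B^\top p'):(A,B)\in\K,\ p'\in\mathcal P\}.
\]
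Thus \eqref{eq:semi} gives $(p,0)\in Q$ for every $p\in\mathcal P$. Write $(p,0)$ as a finite convex combination. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}

Choose $0<c_0\le c_1$ with $c_0\le\|p\|_*\le c_1$ on $\mathcal P$, and fix $p_0\in\mathcal P$. Given $p_k$, draw $(A_k,B_k,p_{k+1})$ as in Lemma~\ref{lem:dual}. Choose $w_k\in\Ball_\delta$ with $p_{k+1}^\top w_k=\delta\|p_{k+1}\|_*$. This Markov chain has countably many states and does not depend on the controller. Let $\mathcal G_k$ be generated by the seed and the draws before step $k$, so that it determines $x_k$, $u_k$ and $p_k$. For $Y_k=p_k^\top x_k$, the lemma gives
\begin{equation}\label{eq:drift}
\E[Y_{k+1}\mid\mathcal G_k]\ge Y_k+c_0\delta ,
\end{equation}
where the conditional expectation is a finite sum.

(a) Against a deterministic controller, choose at each step a triple in the support with $Y_{k+1}\ge Y_k+c_0\delta$. Then $\|x_k\|\ge Y_k/c_1\to\infty$.

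(b) By compactness and injectivity, there is $L$ with $\|Ax\|\le L\|x\|$ and $\|Bu\|\le L\|B'u\|$ for all $(A,B),(A',B')\in\K$. Fix $R\ge\delta$. Call step $k$ \emph{calm} if $\|x_k\|\le R$ and $\|g(x_k,u_k)\|\le R$ for some $g\in\F_\delta$. This event belongs to $\mathcal G_k$. On a calm step, $\|B'u_k\|\le(L+2)R$ for some $B'$, and hence $\|x_{k+1}\|\le CR$ with $C=L+L(L+2)+1$.

Clip $Y_k$ to $[-M,M]$, where $M=c_1CR$. On calm steps the clipping has no effect, so the drift is at least $c_0\delta$ by \eqref{eq:drift}. On other steps it is at least $-2M$. The clipped process is bounded, so by the strong law its average drift tends to zero. The steps that are not calm therefore have lower density at least
\[
\frac{c_0\delta}{c_0\delta+2M}\ge\frac{c_0}{c_0+2c_1C}\cdot\frac\delta R .
\]
At such a step, $\|x_k\|>R$ or $\|x_{k+1}\|>R$. This proves the bound with $\beta=c_0/(2c_0+4c_1C)$. It holds simultaneously for all rational $R\ge\delta$, and then for all $R\ge\delta$ by monotonicity.

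(c) Put $\rho_j=\rho(2^j\delta)$. For every $q$,
\[
\rho(\|x\|)\ge\sum_{j=1}^q(\rho_j-\rho_{j-1})\,\I(\|x\|>2^j\delta).
\]
By (b), the lower limit of the averages is at least
\[
\beta\sum_{j=1}^q2^{-j}(\rho_j-\rho_{j-1})\ge\frac\beta2\Big(\sum_{j=1}^q2^{-j}\rho_j-\rho_0\Big).
\]
Since $\rho$ is nondecreasing, $\sum_j2^{-j}\rho_j$ diverges exactly when the integral does. For the last claim, take $\rho(r)=(r-R_0)_+$ with $\Ss\subseteq\Ball_{R_0}$. \qed

\subsection{Proof of Theorem~\ref{thm:scalar}}

(i) If $\tau_1<1$, one gain makes every closed-loop map a uniform contraction, so a large interval is invariant. If $\tau_1\ge1$, then for every $x,u$ some pair has $|ax+bu|\ge|x|$. The disturbance can then increase $|x|$ by at least $\delta$ at each step.

(ii) Choose gains $\kappa_1,\dots,\kappa_N$ for which the geometric mean of the numbers $|a+b\kappa_i|$ is below one on $\K$. Power means decrease to the geometric mean as their order tends to zero. By Dini's theorem, there are $s\in(0,1/2]$ and $\lambda\in(0,1)$ with
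\[
\frac1N\sum_i|a+b\kappa_i|^{2s}\le\lambda^2\quad\text{on }\K .
\]
At each step, apply $u_k=\kappa_ix_k$ with a fresh uniform index $i$. For $Z_k=|x_k|^s$, conditionally on the past,
\[
\E Z_{k+1}^2\le\lambda^2Z_k^2+\delta^{2s},\qquad\text{and hence}\qquad \E Z_{k+1}\le\lambda Z_k+\delta^s .
\]
The first inequality bounds the second moments uniformly. The second and the strong law give $\limsup\frac1T\sum_{k\le T}Z_k\le\delta^s/(1-\lambda)$. Therefore $V(R)\le(\delta/R)^s/(1-\lambda)$.

(iii) \textbf{The environment.} We first find a probability measure $\nu$ on $\K$ with
\begin{equation}\label{eq:potential}
\int\log|a+b\kappa|\,d\nu\ge0\qquad\text{for all }\kappa\in\R .
\end{equation}
Fix finitely many gains $\kappa_i$ and $M>0$, and let $\psi_i=\max(\log|a+b\kappa_i|,-M)$. Suppose no $\nu$ makes all the integrals $\int\psi_i\,d\nu$ nonnegative. Separation then gives nonnegative weights $\mu_i$ with $\sum_i\mu_i\psi_i<0$ on $\K$, and by compactness they can be taken to be integers. Repeating the gains with these multiplicities gives $\tau<1$, a contradiction. Weak compactness now gives one $\nu$ for all gains and all $M$, and monotone convergence gives \eqref{eq:potential}.

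At each step, draw $(a,b)$ from $\nu$ and $\xi$ uniformly from $\{0,\pm\delta/\max_\K|b|\}$, independently. Use the disturbance $b\xi$, so that the next state is $x^+=ax+b(u+\xi)$.

\textbf{Positive drift.} The function $\Phi(x)=\log(1+x^2)$ is a strictly convex increasing function of $\log|x|$. For $x\ne0$, condition on $\xi$ and apply \eqref{eq:potential} with $\kappa=(u+\xi)/x$. Jensen's inequality gives $\E\Phi(x^+)\ge\Phi(x)$, with equality only if $|x^+|=|x|$ almost surely. The same holds for $x=0$. Equality is impossible, because the three values of $\xi$ give three distinct values of $x^+$. So $X=\Phi(x^+)-\Phi(x)$ has positive mean, and this mean is continuous in $(x,u)$.

Choose $G$ such that $|u|>G(1+|x|)$ implies $X\ge1$. For all other inputs, $X\le C$ for a constant $C$. In both cases $\E(-X)_+\le C$. Fix $R$. By compactness, there is $\theta\in(0,1]$ with $\E X\ge\theta$ whenever $|x|\le R$ and $|u|\le G(1+|x|)$.

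\textbf{Visits have density zero.} Let $Z_k=\Phi(x_k)$, and let $M\ge2\max(C,\Phi(R),1)$ be a power of two. The conditional drift of $\min(Z_k,M)$ is at least
\[
\begin{cases}
\theta\,\I(|x_k|\le R), & Z_k\le M/2,\\
-C, & M/2<Z_k\le2M,\\
-2CM/Z_k, & Z_k>2M.
\end{cases}
\]
In the first case, either no clipping occurs or the clipped process rises by at least one. In the third, the process falls by at most $M$, and only if $X<-Z_k/2$, so Markov's inequality applies.

Add these processes over $q$ distinct values of $M$. The second case occurs for at most two values, and the third contributes at least $-2C$ in total. If $|x_k|\le R$, all values are in the first case. The sum is thus a bounded process with drift at least $q\theta\,\I(|x_k|\le R)-4C$. By the strong law, the times with $|x_k|\le R$ have upper density at most $4C/(q\theta)$. Let $q\to\infty$, and then let $R$ range over the positive integers. \qed

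\subsection{Proof of Proposition~\ref{prop:affine}}

From any state, apply the idle map until $|z|<1/4$. Any input has a coordinate $u^{(i)}\ge1/q=6\delta$, and test $i$ then gives $y>5\delta$. So there is no safe invariant set.

In an environment in $\F_\delta$, the coordinate $z$ stays in $[-1,2]$ and $y\ge-9\delta\ge-2$. Only a test can produce $y>5\delta$. Call a test \emph{dangerous} if it is applied when $z<1/2$. A test leaves $z\ge1-\delta$, and an idle step lowers $z$ by at most $3\delta$. Dangerous tests are therefore more than $q$ steps apart.

With the uniform input, a test gives $y\le7\delta-4\delta z$. Only dangerous tests cause violations, and their depth is at most $6\delta$. Hence $V\le1/q=6\delta$ and $J\le36\delta^2$.

The randomized controller uses the uniform input when $z\ge1/2$, and a fresh uniformly random vertex of $\U$ otherwise. If $u^{(i)}=0$, test $i$ gives $y\le5\delta$. A dangerous test thus causes a violation with conditional probability at most $1/q$. The strong law gives $V\le1/q^2=36\delta^2$. \qed

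\subsection{Proof of Proposition~\ref{prop:nonlinear}}

Divide $\Ss$ into $M=q^n$ closed cubes of side $4\delta$. List their centers $p_1,\dots,p_M$ along a path of adjacent cubes that starts at a corner. Let $p_0$ be the center of a cube outside $\Ss$ adjacent to the first one. Let $\pi$ be the cycle on $\{0,\dots,M\}$ that ascends through the even indices and descends through the odd ones. Then $\|p_{\pi(i)}-p_i\|\le8\delta$.

For $1\le j\le M$, let $g_j$ send each ball $\Ball(p_i,\delta)$ to $p_{\pi(i)}$, and the whole of cube $j$ to $p_{\pi(j)}$. Consider points in two different pieces whose centers are at distance $r\ge4\delta$. They are at least $r-3\delta\ge r/4$ apart, and their images are at most $r+16\delta\le5r$ apart. So $g_j$ is $20$-Lipschitz. Extend each coordinate to $\R^n$ with the same constant, and clip it to $[-1,2]$. The family consists of the $20$-Lipschitz maps
\[
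f_{j,\pm}(x,u)=\big(1-(\pm u)_+\big)\,g_j(x)+(\pm u)_+\,p_{\pi(0)} .
\]
For any input, one sign gives $(\pm u)_+=0$. A state in cube $j$ can thus always be sent to $p_{\pi(j)}$, and eventually to $p_0$. So there is no safe invariant set.

Start at $p_{\pi(0)}$. With $u=0$, the state runs through the balls $\Ball(p_i,\delta)$ in cyclic order. There is one violation in every $M+1$ steps, of depth at most $3\delta$. With independent fair inputs $u=\pm1$, each step resets the state to $\Ball(p_{\pi(0)},\delta)$ independently with probability $1/2$. A violation requires that none of the last $M$ steps was a reset, so $V\le2^{-M}$ almost surely. \qed

\subsection{Proof of Proposition~\ref{prop:tail}}

The events $u_k=-a_kx_k$, understood as correct guesses of the sign, are independent and have probability $1/2$. A correct guess gives $|x_{k+1}|\le\delta$, and a wrong one gives $|x_{k+1}|\le2|x_k|+\delta$. If $g_k$ is the number of consecutive wrong guesses just before time $k$, then $|x_k|\le2^{g_k+1}\delta$.

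The process $g_k$ is a positive recurrent Markov chain with stationary probabilities $2^{-j-1}$, $j\ge0$. By the ergodic theorem,
\[
V(R)\le\sum_{j:\,2^{j+1}\delta>R}2^{-j-1}\le\frac{2\delta}R,\qquad
\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\rho(|x_k|)\le\sum_{j\ge0}2^{-j-1}\rho(2^{j+1}\delta).
\]
The last series converges when the integral does. \qed

\end{document}
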